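# THE PRICE OF UNKNOWN HÖLDER CONSTANTS AND EXPONENTS IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are lost when a Hölder function is minimized over a box without knowledge of its Hölder parameters. Let $V$ be the volume integral that measures the cost of Piyavskii's method, at accuracy $\varepsilon$, when the parameters are known. Each variable may have its own constant and exponent, provided that the constants are not smaller than the oscillation of the function and the exponents are bounded below by a known positive number. We give a deterministic method that needs $O(V\log^2V)$ evaluations when all these parameters are unknown, and $O(V\log V)$ when the exponents are known. For functions of bounded oscillation, the bound for unknown exponents refines to $O(V\log V\,\log(2+\log(1/\varepsilon)/\log V))$. In the range $C\log(1/\varepsilon)\le V\le\varepsilon^{-c}$, we prove matching worst-case lower bounds for all methods, randomized or not. In the same range, methods that only compare function values need order $V\log(1/\varepsilon)$ evaluations in the worst case.

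**MSC.** 90C26, 65K05, 68Q25.

**Keywords.** Global optimization, Hölder condition, covering methods, Piyavskii's method, unknown smoothness, lower bounds.

## 1. INTRODUCTION

Consider the problem of computing, within an accuracy $\varepsilon>0$,

$$g^*=\min_{x\in D}g(x),\qquad D=[0,1]^n. \tag{1}$$

Any box reduces to $D$ by rescaling the variables. We say that $g$ *admits* $\omega$ if

$$|g(x)-g(y)|\le\omega(x-y)\quad(x,y\in D),\qquad \omega(x)=\max_{1\le i\le n}h_i|x_i|^{1/\beta_i}, \tag{2}$$

where $h_i>0$ and $1\le\beta_i\le B$. The usual Hölder condition is the *isotropic* case $\omega(x)=h\|x\|^{1/\beta}$. Here $\|\cdot\|$ is the maximum norm, and passing to the Euclidean norm changes $h$ by a bounded factor. Put

$$\Delta=g-g^*,\qquad \operatorname{osc}g=\max_D\Delta,\qquad p=\beta_1+\dots+\beta_n .$$

When $\omega$ is known, the problem is solved by the method of Piyavskii and Shubert [15, 17], extended to Hölder functions in [6, 10]. Its cost is governed by

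$$V=V(g,\omega,\varepsilon)=\int_Dv(\Delta(x)+\varepsilon)\,dx,\qquad v(u)=\prod_{i=1}^n\max\{1,(h_i/u)^{\beta_i}\}. \tag{3}$$

For Lipschitz functions this is due to Hansen, Jaumard and Lu [7] in one variable, and to Bachoc, Cesari and Gerchinovitz [1] in several. Zhao [19] removed a logarithmic gap in the lower bound of [1]. If the constants include a safety factor, no method can certify the minimum with fewer than order $V$ evaluations (Proposition 2).

In practice $\omega$ is rarely known. Sahnoune, Guettal and Rahal [16], following [10], estimate the constant from the sample and multiply it by a safety factor $\lambda$. They observe that the best $\lambda$ depends on the function and cannot be tuned in practice. Their convergence theorems concern a known constant, and estimation rules of this kind can miss the minimum [8].

Other methods try many constants [5, 9, 12], or use only the order of the values, as SOO [13] and SequOOL [2] do. The closest earlier result is the analysis of SequOOL. It loses one logarithm against a method that knows the smoothness, when the cost is measured by a geometric upper bound on the number of nearly optimal cells at each depth. Such a bound can greatly exceed $V$. We know of no earlier determination of the loss relative to $V$ itself.

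The aim of this paper is to determine that loss. Our main upper bound assumes

$$h_i\ge\operatorname{osc}g\qquad(i=1,\dots,n), \tag{A}$$

which is automatic in the isotropic case. For functions of bounded oscillation with $V\le N$, where $C\log(1/\varepsilon)\le N\le\varepsilon^{-c}$, the optimal worst-case number of evaluations has the following order.

| Unknown parameters | Evaluations |
|---|---|
| the constants, under (A) | $N\log N$ |
| the constants and exponents, under (A) | $N\log N\,\log\left(2+\dfrac{\log(1/\varepsilon)}{\log N}\right)$ |
| the constants, without (A), $n\ge2$ | $N\log(1/\varepsilon)$ |

The second entry is $N\log^2N$ when $N$ is of order $\log(1/\varepsilon)$. The first two lower bounds already hold with a single unknown parameter. Thus one unknown exponent can cost two logarithms, while all $2n$ parameters together cost no more.

We also show that methods based on comparisons may need $N\log(1/\varepsilon)$ evaluations, which can be of order $N^2$. Finally, for a known exponent, an integral test describes exactly how the loss can depend on $h$.

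Section 2 treats known parameters. Section 3 presents the method and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

Logarithms are to base 2. We write $a\lesssim b$ for $a\le Cb$. The constants $c,C,C_0,\dots$ depend only on $n$ and $B$, and in Section 4 on the fixed range of exponents.

## 2. HÖLDER GLOBAL OPTIMIZATION WITH KNOWN PARAMETERS

**2.1. Sub-estimator and certificates.** The function $\omega$ is subadditive. If $g$ admits $\omega$, every finite set $S\subset D$ gives the sub-estimator

$$\psi_S(x)=\max_{y\in S}\{g(y)-\omega(x-y)\}\le g(x).$$

**Definition 1.** The set $S$ is an *$(\omega,\varepsilon)$-certificate* if $\psi_S\ge\min_Sg-\varepsilon$ on $D$. A *method* chooses each evaluation point from the values seen so far, possibly at random. Its *cost* $T(g,\omega,\varepsilon)$ is the number of evaluations after which the evaluated points first form an $(\omega,\varepsilon)$-certificate.

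The best point of a certificate is *$\varepsilon$-optimal*, that is, it satisfies $\Delta\le\varepsilon$. A method that does not know $\omega$ cannot tell when to stop, but anyone who supplies $\omega$ afterwards can check its data. Our upper bounds concern $T$. Our lower bounds concern the easier task of evaluating one $\varepsilon$-optimal point.

For $u>0$, $\lambda\ge1$ and $y\in D$, we have

$$v(u)\le v(u/\lambda)\le\lambda^pv(u),\qquad \frac1{v(u)}\le\operatorname{vol}\{x\in D:\omega(x-y)\le u\}\le\frac{2^n}{v(u)}. \tag{4}$$

Piyavskii's method evaluates a minimizer of $\psi_S$ until $S$ is a certificate. The next proposition adapts known Lipschitz arguments: part (a) follows [1, 4], and part (b) follows [19].

**Proposition 2.**

*(a) If $g$ admits $\omega$, Piyavskii's method has cost at most $14^pV$.*

*(b) If $g$ admits $\omega/2$, every $(\omega,\varepsilon)$-certificate has at least $2^{-n-p}V$ points.*

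*Proof.* (a) Let $x_l$ be evaluated after $x_i$, and put $u_i=\Delta(x_i)+\varepsilon$. When $x_l$ is chosen, $\psi_S(x_l)\le g^*$ and $\psi_S(x_l)<g(x_i)-\varepsilon$. Hence

$$\omega(x_l-x_i)\ge\max\{\Delta(x_i),\varepsilon\}\ge u_i/2.$$

It follows that $u_l\le u_i+\omega(x_l-x_i)\le3\,\omega(x_l-x_i)$. The sets $\{x\in D:\omega(x-x_i)\le u_i/7\}$ are therefore disjoint. By (4), each contributes at least $v(2u_i)/v(u_i/7)\ge14^{-p}$ to (3).

(b) For $y\in S$ put $u=\Delta(y)+\varepsilon$. The sets $\{x\in D:\omega(x-y)\le u\}$ cover $D$. On such a set $\Delta+\varepsilon\ge u/2$, so it contributes at most $2^nv(u/2)/v(u)\le2^{n+p}$ to (3). □

**2.2. Cells and dense point sets.** Let $\sigma$ be a vector of nonnegative integers, and put $|\sigma|=\sum\sigma_i$. A *box of shape $\sigma$* is a product of intervals $[a_i2^{-\sigma_i},(a_i+1)2^{-\sigma_i})\subset[0,1)$ with integer $a_i$. For $u>0$ define

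$$s_i(u)=\lceil\beta_i\max\{0,\log(h_i/u)\}\rceil .$$

We call the boxes of shape $s(u)$ the *$u$-cells*. They are refined as $u$ decreases. Any two points in the closure of one $u$-cell satisfy $\omega(x-y)\le u$, and

$$\log v(u)\le|s(u)|\le\log v(u)+n. \tag{5}$$

**Lemma 3.** *Let $g$ admit $\omega$, let $0<R\le\operatorname{osc}g$, and put $u_k=R2^{-k}$ for $k\ge0$. Let $\mathcal N_k$ be the number of $u_k$-cells containing a point with $\Delta\le(2n+4)u_k$. Then*

$$\sum_{k:\,u_k\ge\varepsilon/2}\mathcal N_k\lesssim V.$$

*In particular, $\log(2+\operatorname{osc}g/\varepsilon)\lesssim V$.*

*Proof.* By (5), $\mathcal N_k\le2^nv(u_k)\operatorname{vol}\{\Delta\le(2n+5)u_k\}$. Since $R\le\max_ih_i$, we have $v(u_{k+1})\ge2v(u_k)$. For fixed $x$, the sum of $v(u_k)$ over those $k$ with $u_k\ge\max\{\varepsilon/2,\Delta(x)/(2n+5)\}$ is therefore at most twice its last term. By (4), that term is $\lesssim v(\Delta(x)+\varepsilon)$. Integrating in $x$ gives the first assertion.

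The second follows by taking $R=\operatorname{osc}g$, since $\mathcal N_k\ge1$ and $V\ge1$. □

An $\alpha$-dense curve, as used in [16], comes close to every point in one fixed metric. Since the shape of the cells is unknown, we need sets that are dense for all shapes at once.

**Theorem 4** (Sobol' [18]; see [14, Chapter 4]). *There is an integer $\tau=\tau(n)\ge0$ such that, for every integer $m\ge0$, some set $X_m\subset[0,1)^n$ has exactly $2^\tau$ points in every box of every shape $\sigma$ with $|\sigma|=m$.*

Consequently, if $|\sigma|\le m$, a box of shape $\sigma$ contains exactly $2^{\tau+m-|\sigma|}$ points of $X_m$.

## 3. HÖLDER GLOBAL OPTIMIZATION WITH UNKNOWN PARAMETERS

**3.1. The search procedure.** The method receives $n$, $B$, $\varepsilon$ and an interval $[\bar p-\delta,\bar p]\subset[n,nB]$ containing $p$. Known exponents correspond to $\delta=0$. For unknown exponents one takes the whole of $[n,nB]$.

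The method works on value levels $u_k$ and maintains two estimates.

* The shape $\sigma$ says how far to look around each good point. It is refined only when two evaluations prove it too coarse.
* The number $w$ is the logarithm of the sampling density. It starts too large, and is lowered only when an exhausted budget proves it too large.

Since $w$ stays an overestimate, $w/k$ is an upper bound for $p$. This tells the method how fast the density must grow from one level to the next.

---

**Algorithm 1.** One run, with an integer parameter $L\ge1$ and budget $M=2^L$.

**Step 0.** Evaluate $g$ on $Y_0=X_L$. Put $R=\max_{Y_0}g-\min_{Y_0}g$ and $u_k=R2^{-k}$. Let $K\ge0$ be the least integer with $u_K\le\varepsilon$. Set $\sigma\leftarrow0$, $w\leftarrow L$ and a counter $\kappa\leftarrow0$.

**Step $k$**, for $k=1,\dots,K$.

1. Set $A\leftarrow\emptyset$.
2. While some $z\in X_{\lfloor w\rfloor}\setminus A$ and some $y\in Y_{k-1}$ lie in the same box of shape $\sigma$, choose such a pair and evaluate $g(z)$.
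   * *Acceptance.* If $|g(z)-g(y)|\le nu_{k-1}$, add $z$ to $A$ and increase $\kappa$ by one. If now $\kappa>M$, perform a *reset*: set $w\leftarrow w-1$ and $\kappa\leftarrow0$, and return to 1.
   * *Rejection.* Otherwise, pass from $y$ to $z$ by changing one coordinate at a time, evaluating the $n-1$ intermediate points. Choose a coordinate $i$ whose change alters $g$ by more than $u_{k-1}$, and increase $\sigma_i$ by one.
3. Put $Y_k=\{z\in A:g(z)\le\min_Ag+u_k\}$.
4. On passing to Step $k+1$, set $w\leftarrow w+\min\{w/k,\bar p\}$.

The run is abandoned if $w<0$.

---

**3.2. Convergence and cost.** Define

$$\Phi(L,K)=L\log(2+\delta K/L).$$

This function is nondecreasing in both arguments, and $\Phi(\lambda L,\lambda K)=\lambda\Phi(L,K)$.

**Proposition 5.** *There are constants $C_0,C_1$ with the following property. If $g$ admits $\omega$, condition (A) holds and $2^L\ge C_1V$, then Algorithm 1 produces an $(\omega,\varepsilon)$-certificate within $C_02^L\Phi(L,K)$ evaluations.*

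*Proof.* **1) The initial sample.** Let $u=(\operatorname{osc}g+\varepsilon)/8$. Since $V\ge v(8u)$, relations (4) and (5) give $|s(u)|\le L$ when $C_1$ is large. So $X_L$ meets every $u$-cell.

If $\operatorname{osc}g\le7\varepsilon$, then $u\le\varepsilon$, and $X_L$ is already a certificate. Assume otherwise. Then

$$\operatorname{osc}g\ge R\ge\operatorname{osc}g-2u\ge\tfrac12\operatorname{osc}g .$$

Hence $v(R)\le4^pV$, $K\ge1$ and $\varepsilon/2<u_K\le\varepsilon$.

Put $\mu(k)=\log v(u_k)+n+1$. By (5),

$$|s(u_k)|\le\mu(k)-1\le|s(u_k)|+n. \tag{6}$$

By (A) we have $h_i\ge R$ for every $i$, so $\mu$ is affine:

$$\mu(k)=pk+a,\qquad a=\log v(R)+n+1\ge1. \tag{7}$$

For large $C_1$ we also have $\mu(1)\le L$.

**2) The shape.** Throughout Step $k$,

$$\sigma_i\le s_i(u_{k-1})\qquad(i=1,\dots,n). \tag{8}$$

Indeed, a rejection exhibits two points of one box of shape $\sigma$ that differ only in coordinate $i$, and whose values differ by more than $u_{k-1}$. Therefore $h_i2^{-\sigma_i/\beta_i}>u_{k-1}$, which gives $\sigma_i<s_i(u_{k-1})$ before the increase.

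**3) The invariants.** Let $S$ be the current set of evaluated points. Call a cell *excluded* if $\psi_S>\min_Sg$ on its closure. Exclusion persists as $S$ grows. A cell whose closure contains a global minimizer is never excluded. We prove by induction that:

* $(\mathrm I_k)$ Throughout Step $k$, $w\ge\mu(k)-1$.
* $(\mathrm J_k)$ After Step $k$, every $u_k$-cell is excluded or meets $Y_k$, and $\Delta\le2u_k$ on $Y_k$.

Statement $(\mathrm J_0)$ holds because $Y_0$ meets every $u_0$-cell and its values have range $u_0$. Suppose that the statements hold for all steps before Step $k$.

At the start of Step 1, $w=L\ge\mu(1)$. For $k\ge2$, statement $(\mathrm I_{k-1})$ and (7) give $w/(k-1)\ge p$ at the end of Step $k-1$. So instruction 4 increases $w$ by at least $p$. Thus $(\mathrm I_k)$ holds at the start of Step $k$, and the difference between $w$ and the current value of $\mu$ decreases only at resets.

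We claim that a reset in Step $k$ can occur only when $w>\mu(k)$. Suppose that one occurs with $w\le\mu(k)$. Consider the period since the previous reset, or since the start if there was none. During this period, each Step $j$ that was worked on used a value $w\le\mu(j)$. By (6), the corresponding set $X_{\lfloor w\rfloor}$ has at most $2^{\tau+n+1}$ points in each $u_j$-cell.

By $(\mathrm J_{j-1})$, every point accepted in Step $j$ satisfies

$$\Delta\le(n+2)u_{j-1}=(2n+4)u_j.$$

Within the period, no point is accepted twice in the same step. Lemma 3 now gives

$$\kappa\le2^{\tau+n+1}\sum_{j\le K}\mathcal N_j\le C_1V\le M$$

for large $C_1$, a contradiction. This proves the claim, and $(\mathrm I_k)$ follows. In particular, only finitely many resets occur in Step $k$. By (8) there are also only finitely many rejections, so the step terminates.

By $(\mathrm I_k)$ and (6), $\lfloor w\rfloor\ge|s(u_k)|$. Hence $X_{\lfloor w\rfloor}$ meets every $u_k$-cell. Take a $u_k$-cell $Q'$ and the $u_{k-1}$-cell $Q$ containing it. If $Q$ is excluded, so is $Q'$.

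Otherwise $Q$ contains some $y\in Y_{k-1}$. By (8), $Q$ lies in the box of shape $\sigma$ containing $y$. When the loop ends, therefore,

$$X_{\lfloor w\rfloor}\cap Q\subset A. \tag{9}$$

Thus $Q'$ contains some $z\in A$. Either $z\in Y_k$, or $g(z)-u_k>\min_Ag$ and $Q'$ is excluded.

Applying this to a cell whose closure contains a minimizer gives $\min_Ag\le g^*+u_k$. Hence $\Delta\le2u_k$ on $Y_k$, and $(\mathrm J_k)$ is proved.

Finally, $(\mathrm J_K)$ and $u_K\le\varepsilon$ show that $S$ is a certificate.

**4) The number of resets.** During Step $k$, write $x=w-pk$. Then $x\ge0$ by $(\mathrm I_k)$ and (7), and initially $x\le L$.

When the loop of Step $k$ ends, $|A|\le M$, and (9) holds for at least one $u_{k-1}$-cell. Counting the points of that cell gives $\lfloor w\rfloor\le L+|s(u_{k-1})|$. By (6), at that moment

$$x\le L+a\le2L.$$

Passing to Step $k+1$ therefore increases $x$ by

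$$\min\{x/k,\ \bar p-p\}\le\min\{2L/k,\ \delta\}.$$

Each reset decreases $x$ by one. So the number of resets is at most

$$L+\sum_{k=1}^{K}\min\{2L/k,\delta\}\le L+\int_0^K\min\{2L/t,\delta\}\,dt\lesssim\Phi(L,K).$$

**5) The total.** Step 0 uses $2^{L+\tau}$ evaluations. There are at most $M+1$ acceptances per reset, and at most $M$ after the last reset. Each rejection uses $n$ evaluations. By (8) and Lemma 3, the number of rejections is at most

$$|s(u_K)|\le L+pK\lesssim M.$$

Adding these contributions proves the proposition. □

The complete method executes Algorithm 1 for $L=1,2,\dots$. It interrupts each run after $C_02^L\Phi(L,K)$ evaluations, where $K$ is computed in Step 0 of that run.

**Theorem 6.** *Let $g$ admit an $\omega$ that satisfies (A) and $p\in[\bar p-\delta,\bar p]$. The complete method, which is given no other information on $\omega$ than $B$ and this interval, has cost*

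$$T(g,\omega,\varepsilon)\lesssim V\,\log(2V)\,\log\left(2+\delta\,\frac{\log(2+\operatorname{osc}g/\varepsilon)}{\log(2V)}\right). \tag{10}$$

*In particular $T\lesssim V\log^2(2V)$, and $T\lesssim V\log(2V)$ if $\delta=0$.*

*Proof.* The run with $L=\lceil\log(C_1V)\rceil$ succeeds by Proposition 5. In every run $R\le\operatorname{osc}g$, so $K\le2\log(2+\operatorname{osc}g/\varepsilon)$. Summing the limits of the runs up to this one gives (10), because $\Phi$ is monotone and the factors $2^L$ form a geometric series. The bound $V\log^2(2V)$ follows from the last assertion of Lemma 3. □

The bound holds simultaneously for all admissible $\omega$. If $g$ admits $\omega/2$, Proposition 2 allows $V$ to be replaced by the size of the smallest certificate.

**Remark 7.** Condition (A) was used only to obtain (7). Without it, the increments of $\mu$ still lie in $[0,\bar p]$. Replace instruction 4 by $w\leftarrow w+\bar p$. Then $w-\mu(k)$ again decreases only at resets, so parts 1–3 of the proof apply.

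This difference starts at most at $L$, stays at least $-1$, and gains at most $\bar p$ per step. There are thus at most $L+1+\bar pK$ resets. With the interruption limit changed to $C2^L(L+K)$, we obtain, without (A),

$$T\lesssim V\bigl(\log(2V)+\log(2+\operatorname{osc}g/\varepsilon)\bigr). \tag{11}$$

## 4. LOWER BOUNDS

Fix $1\le\beta^-\le\beta^+\le B$. Throughout this section, methods may be randomized and may know $\varepsilon$ and the whole family of test functions.

**4.1. Test functions.** We say that $g$ is obtained from $g_0$ by a *well* $W\subset D$ if $g=g_0$ outside $W$ and all $\varepsilon$-optimal points of $g$ lie in $W$.

**Lemma 8.** *Let $g_1,\dots,g_m$ be obtained from $g_0$ by pairwise disjoint wells. Let $P_i$ be the probability that a given method, run on $g_i$, evaluates an $\varepsilon$-optimal point within $T$ evaluations. Then $\sum_iP_i\le T$.*

*For a method that only compares values, it suffices that each $g_i$ agree outside its well with a strictly increasing function of $g_0$.*

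*Proof.* Fix the random choices. The runs on $g_i$ and $g_0$ coincide up to the first evaluation in the well of $g_i$. The first $T$ evaluations on $g_0$ meet at most $T$ wells. Take expectations. □

We now build a function with many flat terraces at different heights. Each terrace can hide a well that is compatible with its own Hölder parameters.

**Lemma 9.** *Let $I$ be a finite set. For $j\in I$, let*

$$\omega_j=H_j\|\cdot\|^{1/b_j},\qquad H_j\ge4,\qquad b_j\in[\beta^-,\beta^+],\qquad t_j\in[2\varepsilon,1],\qquad N_j\ge C.$$

*Let $v_j$ correspond to $\omega_j$, and put $\xi_j=(t_j/H_j)^{b_j}$. Suppose that $D$ contains disjoint cubes $Q_j$ of side $N_j^{1/n}\xi_j$.*

*Then there are a function $g_0$ and, for each $j$, at least $cN_j$ functions $g$ obtained from $g_0$ by wells, all the wells being pairwise disjoint. Each function of index $j$ admits $\omega_j/2$, has $\operatorname{osc}g\le2$, and satisfies*

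$$V(g,\omega_j,\varepsilon)\lesssim\sum_{i\in I}N_i\xi_i^n\,v_j(\max\{t_i,t_j\})+|I|\log\frac4{t_j}\,\Bigl(\frac{t_j^{\beta^-}}{\xi_j}\Bigr)^n+\log\frac{H_j}\varepsilon. \tag{12}$$

*Proof.* For $y\in Q_j$, define

$$g_0(x)=\min\Bigl\{1,\ \min_{i\in I}\bigl(t_i+\operatorname{dist}(x,Q_i)^{1/\beta^-}\bigr)\Bigr\},\qquad g(x)=\min\{g_0(x),\ \tfrac12\omega_j(x-y)-t_j\}.$$

The function $g_0$ admits $\|\cdot\|^{1/\beta^-}$, and hence $\omega_j/4$. So $g$ admits $\omega_j/2$. Moreover $g^*=-t_j$ and $\operatorname{osc}g\le2$.

If $g(x)\ne g_0(x)$, then

$$\tfrac12\omega_j(x-y)-t_j<t_j+\tfrac14\omega_j(x-y),$$

so $\|x-y\|<8^{\beta^+}\xi_j$. Every $\varepsilon$-optimal point has $g<0<g_0$. Thus the ball of this radius about $y$ is a well, and $Q_j$ contains at least $cN_j$ disjoint such balls.

Since $v_j$ is nonincreasing, $V$ is at most

$$v_j(1)+\int_Dv_j\bigl(\tfrac12\omega_j(x-y)+\varepsilon\bigr)dx+\sum_{i\in I}\int_Dv_j\bigl(t_i+t_j+\operatorname{dist}(x,Q_i)^{1/\beta^-}\bigr)dx .$$

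Split each integral into layers on which the argument of $v_j$ lies in $[u,2u)$. In the first integral, each layer contributes $O(1)$ by (4). This gives the last term of (12).

In the $i$-th integral of the sum, take $u=2^l\max\{t_i,t_j\}\le3$ with $l\ge0$. The corresponding layer contributes at most

$$Cv_j(u)\bigl(N_i\xi_i^n+u^{n\beta^-}\bigr).$$

The terms $v_j(u)N_i\xi_i^n$ decrease geometrically and give the first term of (12). The function $v_j(u)u^{n\beta^-}$ is nonincreasing on $(0,4]$, and equals $(t_j^{\beta^-}/\xi_j)^n$ at $u=t_j$. This bounds the remaining terms, including $v_j(1)$, by the second term of (12). □

**4.2. Optimality of the method.**

**Theorem 10.** *There are $c,C>0$ such that the following holds whenever $\varepsilon$ is small enough and*

$$C\log(1/\varepsilon)\le N\le\varepsilon^{-c}. \tag{13}$$

*For every method there is a function $g$ with $\operatorname{osc}g\le2$, admitting $\omega/2$ for some $\omega=h\|\cdot\|^{1/\beta}$ with $V(g,\omega,\varepsilon)\le N$, such that with probability at least $1/2$ none of the first $T$ evaluations is $\varepsilon$-optimal. This holds in each of the following cases.*

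*(a) Known exponent: $\beta=\beta^-$, $h\ge4$, and $T=cN\log N$.*

*(b) Known constant: $h=4$, $\beta\in[\beta^-,\beta^+]$ with $\beta^-<\beta^+$, and*

$$T=cN\log N\,\log\left(2+\frac{\log(1/\varepsilon)}{\log N}\right).$$

*Proof.* It suffices to obtain $V\lesssim N$ under the condition $\log(1/\varepsilon)\le N\le\varepsilon^{-c}$, and then to divide $N$ by a constant. Put

$$L=\log N,\qquad \Lambda=\log(1/\varepsilon),\qquad q=\lfloor L/(8n)\rfloor,\qquad k_*=C_2L.$$

Here $C_2\ge2$, and in case (b) also $C_2\ge1/(\beta^+-\beta^-)$. For small $c$ and $\varepsilon$, we have $2k_*\le\min\{\Lambda,N^{1/4}\}$.

The indices are the pairs $j=(l,r)$ of integers with $0\le r<q$. In case (a) we take only $l=0$. In case (b) we take all $l\ge0$ with

$$2\cdot4^lk_*\le\min\{\Lambda,N^{1/4}\}.$$

Thus $|I|\lesssim L^2$. Moreover, $|I|\gtrsim L$ in case (a). In case (b), $|I|\gtrsim L\log(2+\Lambda/L)$, because $\Lambda\le N$. Define

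$$k_j=4^lk_*+2r,\qquad d_j=2q-r,\qquad t_j=2^{2-k_j},\qquad N_j=N.$$

Choose the Hölder parameters as follows:

$$\text{(a)}\quad H_j=2^{2+d_j/\beta^-},\quad b_j=\beta^-;\qquad\qquad\text{(b)}\quad H_j=4,\quad b_j=\beta^-+d_j/k_j.$$

In both cases $b_j\le\beta^+$, $t_j\ge4\varepsilon$ and $\xi_j=2^{-\beta^-k_j-d_j}$. The cubes have side at most $1/N$, so they fit in $D$. For $k\ge0$,

$$v_j(2^{2-k})=2^{n(\beta^-k+e_j(k))},$$

where $e_j(k)=d_j$ in case (a) and $e_j(k)=d_jk/k_j$ in case (b).

The second term of (12) is $\lesssim L^2N^{1/4}2^{2nq}\le L^2N^{1/2}$. The third is $\lesssim L+\Lambda$. Both are $\lesssim N$.

The first term equals $N\sum_i2^{nE_i}$, where

$$E_i=\beta^-(k-k_i)+e_j(k)-d_i,\qquad k=\min\{k_i,k_j\}.$$

Write $i=(l',r')$ and $j=(l,r)$. There are four cases.

* If $l'=l$ and $r'\le r$, then $E_i\le d_j-d_i=-(r-r')$.
* If $l'=l$ and $r'>r$, then $E_i=(1-2\beta^-)(r'-r)\le-(r'-r)$.
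* If $l'<l$, we are in case (b) and $k_i/k_j\le1/3$. Hence $E_i\le2q/3-q=-q/3$.
* If $l'>l$, then $k_i-k_j\ge2q$. Hence $E_i\le-2q+q=-q$.

Therefore $\sum_i2^{nE_i}\lesssim1+L^22^{-q/3}\lesssim1$, and $V\lesssim N$ for every function of the family.

The family has at least $cN|I|$ members. If $T$ is at most half this number, Lemma 8 provides a member on which the success probability is at most $1/2$. □

Theorems 6 and 10 establish the first two rows of the table in Section 1.

The third of the four cases explains the additional logarithm. A change of constant alters $\log v$ equally at all levels, whereas a change of exponent alters it in proportion to the depth. With an unknown exponent, a family of about $\log N$ terraces can therefore be repeated each time the depth is multiplied by four.

**4.3. Dependence on the unknown constant.** For a known exponent, one may prefer a bound on the loss in terms of $h$ alone. The attainable bounds obey a Kraft-type inequality, as in unbounded search [3]. The sufficiency part is the standard time-sharing argument; compare [11].

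**Theorem 11.** *Fix $\beta\ge1$ and a nondecreasing function $\pi:[4,\infty)\to(0,\infty)$. The following are equivalent.*

*(i) There are a constant $C'$ and a method, given $\beta$ and $\varepsilon$, such that $\mathbb E\,T\le C'\pi(h)V$ for all $\varepsilon>0$, all $h\ge4$ and all $g$ admitting $h\|\cdot\|^{1/\beta}$.*

*(ii) $\displaystyle\int_4^\infty\frac{dh}{h\,\pi(h)}<\infty$.*

*Proof.* Condition (ii) is equivalent to $\Sigma=\sum_{j\ge2}1/\pi(2^j)<\infty$.

Assume (ii). For every $j\ge2$, run Piyavskii's method with constant $2^{j+1}$, and schedule its $i$-th evaluation at time $i\pi(2^j)$. At most $\theta\Sigma$ evaluations take place by time $\theta$. If $2^j\le h<2^{j+1}$, then Proposition 2 and (4) show that run $j$ produces a certificate by time $C\pi(h)V$. This proves (i).

Assume (i), and fix an integer $q\ge1$. Apply Lemma 9 with $\beta^-=\beta^+=\beta$, $I=\{0,\dots,q\}$ and

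$$H_j=2^{2+q-j},\qquad N_j=\Theta/\pi(H_j),\qquad t_j=\Theta^{-2}2^{-mj},\qquad\varepsilon=t_q/2.$$

Here $m\ge2$ satisfies $2^{m-2}\ge\pi(H_0)/\pi(H_q)$, and $\Theta$ is large enough for the hypotheses of the lemma to hold.

For $i\le j$, the $i$-th summand in (12) is

$$N_i(H_j/H_i)^{n\beta}\le N_j2^{-(j-i)}.$$

For $i>j$, it is at most

$$N_i2^{-(m-1)(i-j)}\le N_j2^{-(i-j)}.$$

For fixed $q$, the other terms of (12) are $O(\log\Theta)$. Hence $V\le CN_j$ for large $\Theta$, with $C$ independent of $q$.

By (i) and Markov's inequality, the method succeeds on each function of the family within $2CC'\Theta$ evaluations with probability at least $1/2$. Lemma 8 gives

$$\frac c2\sum_{j=0}^q\frac\Theta{\pi(H_j)}\le2CC'\Theta.$$

The partial sums of $\Sigma$ are therefore bounded. □

For example, the factor $\log h\,(\log\log h)^2$ is attainable, while $\log h\,\log\log h$ is not.

**4.4. Comparisons and weak variables.** The method of Section 3 uses the sizes of differences between values, and Theorem 6 assumes (A). Neither feature can be removed.

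**Theorem 12.** *Fix $\beta\ge1$. Let $\varepsilon$ be small and let (13) hold. In each of the following cases, every method has a function $g$ with $\operatorname{osc}g\le3$, admitting $\omega/2$ and satisfying $V\le N$, on which the first $cN\log(1/\varepsilon)$ evaluations contain no $\varepsilon$-optimal point with probability at least $1/2$.*

*(a) The method only compares values, and $\omega=8\|\cdot\|^{1/\beta}$ is known to it.*

*(b) The dimension is $n\ge2$, all $\beta_i$ equal the known value $\beta$, and the constants are unknown and need not satisfy (A).*

*Proof.* Put $\gamma=1/\beta$ and $\Lambda=\log(1/\varepsilon)$, and let $j$ range over the integers in $[1,\Lambda/2]$. By Lemma 8, it suffices to construct $\gtrsim N$ functions for each $j$, with all wells disjoint and $V\lesssim N$.

(a) Let $\rho=2^{-j}$, $\xi=\rho N^{-1/n}$ and $t=\xi^\gamma$. For small $c$ we have $t\ge2\varepsilon$. For $\rho/2<\|y\|<\rho$, put

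$$g(x)=\min\bigl\{t\|x\|+\max\{0,\|x\|-\rho\}^\gamma,\ \ 4\|x-y\|^\gamma-t\bigr\}.$$

This function admits $\omega/2$. The first expression is a nonnegative, strictly increasing function of $\|x\|$, and it is at most $t+\|x-y\|^\gamma$. So the second expression can be the smaller one only when $\|x-y\|<\xi$.

The shell $\rho/2<\|x\|<\rho$ in $D$ contains $\gtrsim N$ disjoint balls of radius $\xi$, and different shells are disjoint. The layer decomposition in the proof of Lemma 9 gives

$$V\lesssim(\rho/\xi)^n+\Lambda\lesssim N.$$

Apply Lemma 8 with $g_0(x)=\|x\|$.

(b) Let $t=2^{-\gamma j}\ge2\varepsilon$. Take $h_1=48$, $h_2=tN^\gamma$, and $h_i=\varepsilon$ for $i\ge3$. Put

$$\omega'(x)=\max\{h_1|x_1|^\gamma,h_2|x_2|^\gamma\},\qquad g(x)=\min\{x_1^\gamma,\ \tfrac12\omega'(x-y)-t\},$$

where $y\in D$ and $y_1=\frac32\,2^{-j}$. Then $g$ admits $\omega/2$.

Since $x_1^\gamma\le2t+\frac14\omega'(x-y)$, the function $g$ differs from $g_0(x)=x_1^\gamma$ only where $\omega'(x-y)<12t$. There,

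$$|x_1-y_1|<2^{-j-2},\qquad|x_2-y_2|<12^\beta/N.$$

Varying $y_2$ gives $\gtrsim N$ disjoint wells for each $j$. Wells with different $j$ are also disjoint.

The layer $u\le x_1^\gamma+t<2u$, for $u=2^lt$, contributes $\lesssim1+N2^{-l\beta}$ to $V$. There are $O(\Lambda)$ such layers. The second expression in $g$ contributes $O(\Lambda)$ by (4). Hence $V\lesssim N$. □

Part (b) and (11) establish the last row of the table.

**4.5. Discussion and remarks.** The lower bounds of Theorems 10 and 11 apply however the evaluation points are generated. In particular, they apply to every rule for estimating the constant, every schedule of safety factors, and every reduction by $\alpha$-dense or space-filling curves.

Theorem 12(a) applies to SOO and SequOOL. When $N$ is of order $\log(1/\varepsilon)$, these methods need order $N^2$ evaluations on some functions for which Theorem 6 gives $O(N\log^2N)$. This does not contradict [2]: those functions concentrate order $N$ nearly optimal cells at one depth, which makes a geometric bound on all depths very loose.

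All our lower bounds are worst-case statements, in which the function depends on the method, on $N$ and on $\varepsilon$. They do not give the rate for one fixed function as $\varepsilon\to0$. Indeed, when the exponent is known, Theorem 11 keeps the loss bounded for each fixed function.

We count function evaluations only. The constants grow rapidly with $n$ and $B$, and we make no claim about arithmetic cost or numerical performance.

## 5. CONCLUSION

We have determined, up to constant factors and in the range (13), the worst-case price of unknown Hölder parameters relative to the volume bound for Piyavskii's method. Under (A), unknown constants cost one logarithm of that bound and unknown exponents can cost two. Different parameters for different variables add no further logarithm. The optimal order is attained by a method that starts from an overestimate of the required sampling density and lowers it only when its budget proves that this is safe. It remains open whether the same bounds hold when the directions of anisotropy are also unknown.
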